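\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\la}{\leftarrow}
\newcommand{\pin}{\mathit{in}}
\newcommand{\pout}{\mathit{out}}
\newcommand{\ploop}{\mathit{loop}}
\newcommand{\even}{\mathit{even}}
\newcommand{\trule}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{Correct and Relatively Complete Transformation Rules for Locally Stratified Constraint Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study unfold/fold transformations of locally stratified constraint logic programs under the perfect model semantics. We extend the rules of Fioravanti, Pettorossi, and Proietti with recursive definitions and with recursive positive and negative folding. We give a condition, based on clause counters, under which a sequence of locally stratified programs built by these rules preserves the predicates of interest. We then prove the converse: any two locally stratified programs that agree on those predicates are connected by such a sequence. Over an arbitrary constraint domain this uses the constraint addition rule, whose side condition refers to the perfect model. Our main result is that no rule of this kind is needed if the domain can be enumerated by iterating a function defined by a constraint. Examples are the integers and the Herbrand universes over finitely many symbols. The remaining side conditions are first order facts about the domain, a finite check on the counters, and local stratification, which is undecidable in general. This stronger form of completeness fails for linear rational arithmetic.
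\end{abstract}

\section{Introduction}

In the unfold/fold approach a program is developed through a sequence of small rewriting steps~\cite{BuD77,TaS84}. Each step is justified by an equivalence, and yet the sequence may change the meaning of the program, because folding can make an atom depend on itself. A transformation system therefore consists of some rules and a class of \emph{admissible} sequences, and its central theorem says that admissible sequences preserve the semantics.

Fioravanti, Pettorossi, and Proietti~\cite{FPP04} proposed such a system for locally stratified constraint logic programs, with unfolding and folding of both positive and negative literals. Their main theorem \cite[Theorem~3]{FPP04} concerns non-recursive definitions, and it requires each clause used for positive folding to be unfolded w.r.t.\ some positive literal. Seki~\cite{Sek10} later found that this requirement is too weak.

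\begin{example}[\cite{Sek10}, see also {\cite[Example 2]{PPS10}}]\label{ex:seki}
Take the program $\{m\la,\ e\la\neg m,\ e\la e\}$ and the definition $f\la m\wedge\neg e$. Unfolding $m$ gives $f\la\neg e$. Unfolding $\neg e$ gives back $f\la m\wedge\neg e$, and folding gives $f\la f$. The atom $f$ was true and has become false.
\end{example}

Seki repaired the theorem by restricting negative unfolding. Pettorossi, Proietti, and Senni~\cite{PPS10} required instead that the unfolded atom have a maximal stratum. These are sufficient conditions, and they leave two questions. The first, posed in \cite[Section~6]{FPP04}, is how to combine positive and negative unfolding with \emph{recursive} positive and negative folding. The second is whether a system of this kind can be \emph{complete}, that is, can derive from a given program every program equivalent to it.

We answer both questions. We extend the rules of~\cite{FPP04} to recursive definitions and give a new notion of admissible sequence. For locally stratified programs $P$ and $Q$ we prove the following (Theorem~\ref{th:main} and Proposition~\ref{prop:rationals}).
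\begin{enumerate}
\item Over any constraint domain, there is an admissible sequence from $P$ to $Q$ \emph{if and only if} their perfect models agree on the predicates of interest.
\item Two rules of~\cite{FPP04}, constraint addition and constraint deletion, have side conditions that query the perfect model. Point~1 remains true \emph{without these rules} if the domain is \emph{enumerable}, that is, if it can be listed by iterating a function defined by a constraint. This covers ordinary logic programs over finitely many function symbols, finite domains, and integer arithmetic.
\item Enumerability cannot be dropped from Point~2, which fails for linear arithmetic over the rationals.
\end{enumerate}
By Point~1, no correct system relates more pairs of locally stratified programs. Point~2 is our main result. It says that unfolding, folding, boolean laws, and constraint reasoning suffice to establish every equivalence, provided that one may introduce any locally stratified definition. The completeness is thus relative to the theory of the domain and to local stratification, and it does not yield an algorithm. Some such qualification is unavoidable, since equivalence is not semidecidable even for definite logic programs.

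Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:rules} lists the rules. Correctness is treated in Section~\ref{sec:correct} and completeness in Section~\ref{sec:complete}. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:related} compares our results with earlier work. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of~\cite{FPP04}.

\subsection{Syntax of Constraint Logic Programs}

The language has function symbols, constraint predicates including equality, and infinitely many user defined predicates of each arity. From now on, \emph{predicate} means user defined predicate. A \emph{constraint} is a first order formula without such predicates. An \emph{atom} is a predicate applied to terms, and a \emph{literal} is an atom or a negated atom. The complement of a literal $L$ is $\overline L$. A \emph{goal} is a conjunction of literals, taken as a multiset. A \emph{constrained goal} has the form $c\wedge G$ and a \emph{clause} has the form $H\la c\wedge G$, where $H$ is an atom, $c$ is a constraint, and $G$ is a goal. A \emph{program} is a finite multiset of clauses, taken up to renaming of variables.

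The letters $V,W,X,Y,Z$ stand for tuples of variables. For atoms $A$ and $K$ with the same predicate, the constraint $A=K$ equates their arguments. The relation \emph{depends on} is the transitive closure of the relation that links the head predicate of each clause to the predicates in its body.

\subsection{Semantics of Constraint Logic Programs}

A \emph{domain} $\D$ interprets the function symbols and constraint predicates over a carrier $D$, each element of which is denoted by a ground term. A \emph{ground atom} is a predicate applied to elements of $D$. A \emph{ground instance} of $H\la c\wedge G$ is an expression $v(H)\la v(G)$, where the valuation $v$ satisfies $c$ in $\D$. The \emph{dependency graph} of a program has an edge from the head of each ground instance to each atom in its body. The edge is negative if that atom is negated.

A \emph{local stratification} is a map from ground atoms to ordinals that never increases along an edge and decreases along every negative edge. (If $D$ is countable, countable ordinals suffice.) A program that has a local stratification is \emph{locally stratified}.

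A set $M$ of ground atoms is a \emph{stable model} of $P$~\cite{GeL88} if it is the least model of the \emph{reduct}, obtained by keeping the ground instances whose negative literals are true in $M$ and erasing those literals. Equivalently, $M$ is a model of $P$ and every $A\in M$ has an \emph{$M$-proof tree}. This is a finite tree of atoms with root $A$, in which each node is the head of a ground instance whose body is true in $M$, and its children are the positive literals of that body.

We use the following standard facts.
\begin{description}
\item[(S1)] A program is locally stratified iff no path in its dependency graph has infinitely many negative edges. (For the if part, take the rank function of the relation ``reachable by a path with a negative edge''.)
\item[(S2)] A locally stratified program $P$ has exactly one stable model, which is its \emph{perfect model} $M(P)$~\cite{ApB94,GeL88,Prz88}.
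\item[(S3)] Suppose that no head predicate of $\Delta$ occurs in $P$. Then $P\cup\Delta$ is locally stratified iff both $P$ and $\Delta$ are. In that case $M(P\cup\Delta)$ and $M(P)$ agree on all predicates other than the head predicates of $\Delta$. This follows from (S1) and (S2).
\end{description}
We fix a finite set of \emph{predicates of interest}. Two locally stratified programs are \emph{equivalent} if their perfect models agree on these predicates.

\section{The Transformation Rules}\label{sec:rules}

A \emph{transformation sequence} is a sequence $P_0,\ldots,P_n$ of locally stratified programs in which each $P_{k+1}$ is obtained from $P_k$ by one of the rules below. Local stratification of the result is thus a side condition of every rule. The rules are numbered as in~\cite{FPP04}.

\trule{R1. Definition Introduction.} Add a finite set of clauses, possibly recursive. Their head predicates must not be of interest, and must not occur in any program obtained since the last application of R2 (or since the start, if there was none). We say that these predicates are \emph{introduced}.

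\trule{R2. Definition Elimination.} Delete the clauses for some predicates that are not of interest and on which no predicate of interest depends.

\medskip
Unfolding and folding may take clauses from an earlier program. A program $P_j$, with $j\le k$, is \emph{available} for a predicate $p$ if none of the steps from $P_j$ to $P_k$ applies R2 or introduces $p$. In R3--R6, $R$ is a program available for the predicate of $A$.

\trule{R3. Positive Unfolding.} Let $\beta_i\colon K_i\la c_i\wedge G_i$, for $i=1,\ldots,m$, be all the clauses of $R$ for the predicate of $A$, with fresh variables. Replace $\gamma\colon H\la c\wedge G\wedge A$ by
\[
\eta_i\colon\ H\la c\wedge A=K_i\wedge c_i\wedge G\wedge G_i\qquad(i=1,\ldots,m).
\]

\trule{R4. Negative Unfolding.} Let $\gamma$ be $H\la c\wedge G\wedge\neg A$, and let $d_1\wedge G_1,\ldots,d_m\wedge G_m$ be constrained goals whose free variables are free in $\gamma$. Suppose that, for every valuation $v$ satisfying $c$, the bodies of the ground instances of $R$ with head $v(A)$ are exactly the goals $v(G_i)$ such that $v$ satisfies $d_i$. Replace $\gamma$ by all the clauses
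\[
H\la c\wedge G\wedge e_1\wedge\ldots\wedge e_m
\]
in which each $e_i$ is either $\neg d_i$ or $d_i\wedge\overline L$, for a literal $L$ of $G_i$.

\trule{R5. Positive Folding.} If $P_k$ contains the clauses $\eta_1,\ldots,\eta_m$ that R3 produces from a clause $\gamma$ using $R$, replace them by $\gamma$.

\trule{R6. Negative Folding.} If $P_k$ contains the clauses that R4 produces from a clause $\gamma$ using $R$, replace them by $\gamma$.

\medskip
Both folding rules may use definitions that are recursive, have several clauses, and contain negation.

\trule{R7. Replacement Based on Laws.} Replace either side of one of the following laws by the other side.
\[
\begin{array}{lrcl}
(1)& \{H\la c\wedge G\wedge A\wedge\neg A\}&\Leftrightarrow&\emptyset\\
(2)& \{H\la c\wedge G\wedge H\}&\Leftrightarrow&\emptyset\\
(3)& \Gamma_1&\Leftrightarrow&\Gamma_2\\
(4)& \{H\la c\wedge G\wedge L\wedge L\}&\Leftrightarrow&\{H\la c\wedge G\wedge L\}\\
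(5)& \{H\la c\wedge G,\ \ H\la c\wedge d\wedge G\wedge G'\}&\Leftrightarrow&\{H\la c\wedge G\}\\
(6)& \{H\la c\wedge G\wedge A,\ \ H\la c\wedge G\wedge\neg A\}&\Leftrightarrow&\{H\la c\wedge G\}
\end{array}
\]
In law (3), $\Gamma_1$ and $\Gamma_2$ must have the same set of ground instances. This law collects the reordering of literals and the laws of constraints and equality of~\cite{FPP04}. We call the right-to-left use of law (6) \emph{splitting on $A$}.

\trule{R8. Deletion of Useless Predicates.} Let $\Pi$ be a set of predicates such that every clause for a predicate in $\Pi$ has a positive body literal with predicate in $\Pi$. Delete the clauses for some of the predicates in $\Pi$.

\trule{R9. Constraint Addition.} Replace $H\la c\wedge G$ by $H\la c\wedge d\wedge G$, provided that $M(P_k)\models\forall(c\wedge G\rightarrow\exists Y\,d)$. Here $Y$ lists the free variables of $d$ that are not free in $H\la c\wedge G$.

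\trule{R10. Constraint Deletion.} Under the same proviso, replace $H\la c\wedge d\wedge G$ by $H\la c\wedge G$.

\medskip
The conditions on ground instances in R4, R6, and law (3) are first order sentences about $\D$. Only R9 and R10 refer to the perfect model. We will use law (3) silently, one clause at a time, to rearrange equalities and to add or remove clauses with unsatisfiable constraints.

\section{Preservation of Perfect Models}\label{sec:correct}

We must prevent a true atom from coming to rest on an infinite chain of positive dependencies. For this purpose we attach counters to clauses, as in~\cite{KaF86,Ro02}. In the spirit of~\cite{PPS10}, we count only what happens at the level of the head.

A \emph{level function} $\sigma$ maps ground atoms to ordinals. It need not be a local stratification. A positive body literal $A$ of a clause $H\la c\wedge G$ is \emph{high} if $\sigma(v(A))=\sigma(v(H))$ for all $v$ satisfying $c$. It is \emph{low} if $\sigma(v(A))<\sigma(v(H))$ for all such $v$.

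The \emph{new atoms} of a derived clause are: the positive literals of $G_i$ in R3; the positive literals of $e_1,\ldots,e_m$ in R4; the atom $A$ in R5; and the added literal, if it is positive, when law (4) or (6) is used from right to left. In all other cases there are no new atoms.

\begin{definition}[Phase]
A \emph{phase} is a segment $P_a,\ldots,P_b$ of a transformation sequence built by \textup{R3--R10}, with a level function $\sigma$ and a \emph{counter} $\kappa(\gamma)\in\mathbb Z\cup\{-\infty\}$ for each clause $\gamma$ of each of its programs, such that the following hold.
\begin{description}
\item[(A1)] In no ground instance of these programs does a positive body literal have a greater level than the head.
\item[(A2)] The counters of $P_a$ are natural numbers, called \emph{costs}. Clauses not involved in a step keep their counters. If a step replaces the clauses $\Gamma$ by the clauses $\Gamma'$, each clause of $\Gamma'$ gets either $-\infty$ or an integer that does not exceed one of these bounds:
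\begin{itemize}
\item[\textup{(a)}] the least counter in $\Gamma$, if all the new atoms of the clause are low;
\item[\textup{(b)}] for $\eta_i$ in \textup{R3}, if $R$ belongs to the phase: $\kappa(\gamma)+\kappa(\beta_i)$ when $A$ is high, and $\kappa(\gamma)+\min(0,\kappa(\beta_i))$ otherwise;
\item[\textup{(c)}] for $\gamma$ in \textup{R5}, if $R$ is $P_a$: the least of the values $\kappa(\eta_i)-\kappa(\beta_i)$.
\end{itemize}
Here $\kappa(\beta_i)$ is taken in $R$, and an empty minimum is $+\infty$.
\item[(A3)] For each program of the phase, draw an edge from $p$ to $q$ with label $\kappa(\gamma)$ whenever a clause $\gamma$ for $p$ has a positive body literal with predicate $q$ that is not low. In this \emph{counter graph} the sum of the labels on every cycle is positive.
\end{description}
\end{definition}

\begin{definition}[Admissible Transformation Sequence]
A transformation sequence is \emph{admissible} if its applications of \textup{R3--R10} can be divided into phases.
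\end{definition}

By (a), the silent uses of law (3) leave counters unchanged, and negative folding passes on the least counter of the folded clauses, even for a recursive definition. If $\sigma$ is a local stratification of $P_k$ and $R$, then the new atoms of a negative unfolding are low, so this rule also leaves counters unchanged.

\begin{proposition}\label{prop:step}
In an admissible sequence, $M(P_{k+1})=M(P_k)$ whenever $P_{k+1}$ is obtained by one of \textup{R3--R10}.
\end{proposition}

The proof is in Appendix~A. By (S3), rule R1 does not affect the predicates of interest. Neither does R2, because by (S3) the meaning of a predicate is determined by its clauses and those of the predicates on which it depends. We obtain the following theorem, which covers the combination of rules left open in~\cite{FPP04}.

\begin{theorem}[Correctness]\label{th:correct}
The first and the last program of an admissible transformation sequence are equivalent.
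\end{theorem}

\section{Completeness of the Transformation Rules}\label{sec:complete}

We prove the converse of Theorem~\ref{th:correct} in two stages. First we reduce it to showing, by transformation, that certain goals have no solutions. Then we show that over enumerable domains this can always be done by sequences of the following restricted kind.

\begin{definition}[Elementary Sequence]
An admissible sequence is \emph{elementary} if it uses neither \textup{R9} nor \textup{R10} and, in each phase, the level of an atom depends only on its predicate.
\end{definition}

Apart from local stratification, an elementary sequence with given levels and counters can be checked by an algorithm with an oracle for the first order theory of $\D$.

\begin{definition}[Enumerable Domain]
A domain $\D$ is \emph{enumerable} if there are $h\ge1$, a tuple $a_0\in D^h$, and a function $F\colon D^h\to D^h$ whose graph is defined by a constraint, such that every element of $D$ is the first component of $F^n(a_0)$ for some $n\ge 0$.
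\end{definition}

In other words, $D$ can be listed by a deterministic flowchart with finitely many registers, whose tests and assignments are given by constraints. The property survives the addition of functions and relations.

\begin{example}
Finite domains are enumerable, and so are the natural numbers with successor. For the integers with $+$ and $<$, let $F(x)$ be $-x$ if $x>0$ and $1-x$ otherwise.

An infinite Herbrand universe over finitely many function symbols is enumerable too. Natural numbers can be represented by iterating one non-constant symbol. With these, a flowchart can run through the codes of all ground terms and read the symbols of each term in postfix order. It builds the term on a stack. The stack fits in one register if some symbol has arity at least two, and otherwise it never holds more than one term. The same method applies to lists and trees of integers.
\end{example}

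\begin{definition}[Refutation]
Let $S$ be a locally stratified program, and let $g$ be a constrained goal with free variables $X$ whose predicates occur in $S$. A \emph{refutation} of $g$ over $S$ is an admissible sequence from $S$ to $S$, without \textup{R2}, such that: \textup{(i)}~each of its predicates occurs in $S$ or is introduced, and \textup{(ii)}~in one of its programs, some introduced predicate $r$ has the single clause $r(X)\la g$.
\end{definition}

At the end of a refutation $r$ has no clauses. Hence, by Proposition~\ref{prop:step} and (S3), $g$ is unsatisfiable in $M(S)$.

We say that $\D$ \emph{admits refutations} if the following converse holds. For every locally stratified $S$, and any finitely many constrained goals over its predicates that are unsatisfiable in $M(S)$, some program obtained from $S$ by applications of R1 has refutations of all these goals. If the refutations can be taken elementary, then $\D$ \emph{admits elementary refutations}.

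\begin{proposition}\label{prop:reduction}
Every domain admits refutations, and any two equivalent locally stratified programs are connected by an admissible sequence. If $\D$ admits elementary refutations, the sequence can be taken elementary.
\end{proposition}

The proof is in Appendix~B. With R9, refutations are immediate. The difficulty is to do without it.

\begin{proposition}\label{prop:elementary}
Every enumerable domain admits elementary refutations.
\end{proposition}

The proof is in Appendix~C. Its key step turns local stratification into a principle of well-founded induction. Suppose that a constraint $c(X,Y)$ has no infinite chain. Then, for any existing predicate $i$, the definition
\[
z(X)\la c(X,Y)\wedge i(Y)\wedge z(Y)\qquad\quad z(X)\la c(X,Y)\wedge i(Y)\wedge\neg z(Y)
\]
is locally stratified and may be introduced. If every element of $i$ has a $c$-successor in $i$, the two clauses make $z$ true on $i$. Then the second clause never applies, so $z$ is useless, and $i$ must be empty. We show that the rules can carry out this argument, and that its instances suffice to refute every unsatisfiable goal.

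Theorem~\ref{th:correct} and Propositions~\ref{prop:reduction} and~\ref{prop:elementary} give our main result.

\begin{theorem}[Correctness and Completeness]\label{th:main}
Let $P$ and $Q$ be locally stratified programs over a domain $\D$. The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $M(P)$ and $M(Q)$ agree on the predicates of interest;
\item[\textup{(ii)}] there is an admissible transformation sequence from $P$ to $Q$.
\end{itemize}
If $\D$ is enumerable, they are also equivalent to:
\begin{itemize}
\item[\textup{(iii)}] there is an elementary transformation sequence from $P$ to $Q$.
\end{itemize}
\end{theorem}

In particular, the unfold/fold proof method of~\cite{PeP00} becomes complete with our rules. Let $\varphi$ be a first order sentence over the predicates of $P$, and let $\Delta$ be non-recursive clauses defining a new atom $f$ equivalent to $\varphi$. Take $f$ as the only predicate of interest. Over an enumerable domain, $M(P)\models\varphi$ iff an elementary sequence leads from $P\cup\Delta$ to $\{f\la\}$.

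Enumerability cannot be weakened to countability, even when the constraint theory is decidable.

\begin{proposition}\label{prop:rationals}
Let $\D$ be $(\mathbb Q,+,<)$ with a constant for each rational. There are equivalent stratified programs $P$ and $Q$ such that every admissible sequence from $P$ to $Q$ uses \textup{R9} or \textup{R10}.
\end{proposition}

\begin{proof}
Let $\mathit{miss}$ be the only predicate of interest, let $Q$ be empty, and let $P$ be
\[
\begin{array}{l}
\mathit{mult}(1,X,X)\la\\
\mathit{mult}(N+1,X,Y+X)\la\mathit{mult}(N,X,Y)\\
\mathit{inv}(N)\la\mathit{mult}(N,X,1)\\
\mathit{miss}\la\mathit{mult}(N,0,0)\wedge\neg\mathit{inv}(N).
\end{array}
\]
The atom $\mathit{miss}$ says that some positive integer has no inverse. Thus $P$ and $Q$ are equivalent.

Suppose that an admissible sequence from $P$ to $Q$ avoids R9 and R10. Consider the first order side conditions of its steps, together with sentences stating that each of its constraints is equivalent to a quantifier free one. These finitely many sentences are true in $\D$. By quantifier elimination, they follow from the axioms of divisible ordered abelian groups and the quantifier free facts about the constants. By compactness, for large $b$ they hold in the subgroup $\D_b=\mathbb Z[1/b!]$, which we may assume to contain all the constants used.

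Every ground instance over $\D_b$ of a clause in the sequence is then a ground instance over $\D$. So the local stratifications and level functions restrict to $\D_b$, and high and low atoms remain so. Hence the sequence is admissible over $\D_b$, where $P$ and $Q$ must be equivalent by Theorem~\ref{th:correct}. But a prime greater than $b$ has no inverse in $\D_b$, a contradiction.\qed
\end{proof}

\section{Examples of Use of the Transformation Rules}\label{sec:examples}

\subsection{Recursive Positive and Negative Folding}

Consider this program over the natural numbers:
\[
\begin{array}{ll}
1.\ \even(X)\la X=0 & 3.\ q(X)\la X=0\\
2.\ \even(X)\la X>0\wedge\neg\even(X-1)\qquad & 4.\ q(X)\la X>1\wedge\even(X-2)
\end{array}
\]
We use one phase, in which all costs are $1$ and $\even(n)$ and $q(n)$ have level $n$. Negative folding of clause 4 with the recursive definition $\{1,2\}$ gives
\[
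5.\ q(X)\la X>0\wedge\neg\even(X-1),
\]
with counter $1$. Positive folding of clauses 3 and 5 with the same definition gives $q(X)\la\even(X)$. Its counter is $0$, which is allowed because its edge lies on no cycle. Finally, negative unfolding of clause 2 gives $\even(X)\la X>1\wedge\even(X-2)$, whose new atom is low. The result is a definite program with the same perfect model.

By contrast, folding clauses 1 and 2 with themselves gives $\even(X)\la\even(X)$ with counter at most $0$, and this violates (A3).

\subsection{Seki's Counterexample}

Let us try to make the three steps of Example~\ref{ex:seki} into a phase in which the definition of $f$ has cost $n$. If $m$ has the level of $f$, the negative unfolding creates a new atom that is not low, and the counter becomes $-\infty$. If $m$ has a smaller level, the first unfolding gains nothing, so the counter is at most $n$ before folding and at most $0$ afterwards. In both cases $f\la f$ violates (A3).

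\section{Related Work and Conclusions}\label{sec:related}

Tamaki and Sato~\cite{TaS84} proved unfold/fold rules correct for definite programs. Seki~\cite{Sek91} treated stratified programs, and Maher~\cite{Mah93} treated locally stratified programs with constraints and reversible folding. Clause counters are due to Kanamori and Fujita~\cite{KaF86}. Roychoudhury et al.~\cite{Ro02} generalized them to obtain recursive positive folding for normal programs, without negative unfolding or folding. Kobayashi et al.~\cite{KFG20} gave correct fold/unfold transformations for a fixpoint logic.

The closest systems are those of~\cite{FPP04}, of Seki~\cite{Sek10,Sek11}, and of Pettorossi, Proietti, and Senni~\cite{PPS10}. Our high atoms adapt the $\sigma$-maximal atoms of~\cite{PPS10}. That paper also makes local stratification a side condition of negative folding, as we do for all rules. One difference is that our level functions need not respect negative dependencies, and Lemma~\ref{lem:ind} relies on this freedom. The use of earlier programs for unfolding and folding appears in~\cite{PeP94}. The last step of our correctness proof is Fages' characterization of stable models as well-supported models~\cite{Fag91}.

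We do not claim that every sequence allowed by an earlier correct system is admissible step by step. By Theorem~\ref{th:main}, however, whenever such a system transforms one locally stratified constraint logic program into another, so does ours. The systems of~\cite{FPP04,PPS10} are not complete in this sense, if only because non-recursive definitions introduce nothing beyond first order definable relations. Limits on the power of unfold/fold for functional programs were studied by Zhu~\cite{Zhu94}. We know of no earlier completeness theorem for transformations of locally stratified programs.

Our refutations are unfold/fold proofs in the sense of~\cite{PeP99,PeP00}. The weak models of Appendix~C resemble the Henkin models used for calculi of inductive definitions~\cite{BrS11,VaD26}. The idea of reaching all true sentences by induction along recursive well-orderings goes back to Kreisel, Shoenfield, and Wang~\cite{KSW60}, and the clauses for $z$ are a relative of Yablo's paradox~\cite{Yab93}. Cholak and Blair~\cite{ChB94} proved that local stratification is $\Pi^1_1$-complete. Theorem~\ref{th:main} shows that the transformation rules can put this logical strength to use.

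Two problems remain. One is to characterize the domains that admit elementary refutations, since we have not shown enumerability to be necessary. The other is to find strategies that discover the required definitions for useful classes of programs.

\section{Appendices}

\subsection{Appendix A}

\emph{Proof of Proposition~\ref{prop:step}.} We use induction on $k$. Let the step replace $\Gamma$ by $\Gamma'$ within a phase that starts at $P_a$, and put $M=M(P_a)=\ldots=M(P_k)$. Call a ground instance \emph{true} if its body is true in $M$. If $R$ is available for $p$, then by the inductive hypothesis and (S3), $M(R)$ and $M$ agree on $p$ and on all predicates of $R$. Hence:
\begin{description}
\item[$(*)$] A ground atom with predicate $p$ is in $M$ iff it is the head of a true instance of $R$.
\end{description}

\step{Step 1: $M$ is a model of $P_{k+1}$.} For R3--R6, by $(*)$, the true instances of $\Gamma$ and of $\Gamma'$ have the same heads. In the case of R4 and R6 this is because $v(A)\notin M$ iff, for each $i$, either $v$ falsifies $d_i$ or some literal of $v(G_i)$ is false. The heads are also the same for R9, R10, and all the laws except (2). Law (2) adds or removes a tautology, and R8 only removes clauses.

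\step{Step 2: Witnesses.} The \emph{weight} of an $M$-proof tree for $A$ in $P_a$ is the sum of the costs of the clauses used at its nodes of level $\sigma(A)$. For $A\in M$, let $w(A)$ be the least such weight. For a ground goal $G$ true in $M$, let $w_A(G)$ be the sum of $w(B)$ over the positive literals $B$ of $G$ with $\sigma(B)=\sigma(A)$. By (A1), a subtree whose root has a smaller level contributes nothing to the weight. Therefore
\begin{equation}\label{eq:w}
w(A)=\min\{\kappa(\delta)+w_A(G)\mid A\la G\text{ is a true instance of }\delta\in P_a\}.
\end{equation}
A \emph{witness} for $A$ in a program of the phase is a true instance $A\la G$ of one of its clauses $\delta$ such that
\[
w(A)\ge\kappa(\delta)+w_A(G).
\]
As part of the induction, we show that every $A\in M$ has a witness in every program of the phase. For $P_a$ this follows from (\ref{eq:w}). Take a witness for $A$ in $P_k$. We may assume that it is an instance of a clause in $\Gamma$.

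\step{Rule R3.} Let the witness be $A\la G\wedge B$, where $B$ is the unfolded atom. By $(*)$ there is a true instance $B\la G'$ of some $\beta_i$. If $R$ belongs to the phase, we choose a witness for $B$ in $R$. Then $A\la G\wedge G'$ is a true instance of $\eta_i$. If bound (a) applies, then $w_A(G')=0$ and this instance is a witness. Suppose that bound (b) applies. If $\sigma(B)=\sigma(A)$, then
\[
w(A)\ge\kappa(\gamma)+w_A(G)+w(B)\ge\kappa(\gamma)+\kappa(\beta_i)+w_A(G\wedge G').
\]
If $\sigma(B)<\sigma(A)$, then the unfolded atom is not high, so $\kappa(\eta_i)\le\kappa(\gamma)$, and $w_A(G')=0$ by (A1) for $R$. In both cases we have a witness. If $\kappa(\eta_i)=-\infty$, any true instance is a witness, and we omit this case below.

\step{Rule R5.} The witness is an instance $A\la G\wedge G'$ of some $\eta_i$, where $B\la G'$ is an instance of $\beta_i$. By $(*)$, $B\in M$, so $A\la G\wedge B$ is a true instance of $\gamma$. Costs are nonnegative, so $\kappa(\gamma)\le\kappa(\eta_i)$. This settles the case $\sigma(B)<\sigma(A)$. Otherwise $\sigma(B)=\sigma(A)$ by (A1), and bound (c) is used. By (\ref{eq:w}), $w(B)\le\kappa(\beta_i)+w_A(G')$. Hence
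\[
w(A)\ge\kappa(\eta_i)+w_A(G)+w_A(G')\ge\kappa(\eta_i)-\kappa(\beta_i)+w_A(G\wedge B).
\]

\step{Laws (1) and (2), and rule R8.} No witness is lost. A clause removed by law (1) has no true instance. If a clause $\delta$ removed by law (2) has a ground instance, then it gives a loop in the counter graph, so $\kappa(\delta)>0$. A witness would satisfy $w(A)\ge\kappa(\delta)+w(A)$, which is impossible. In R8, atoms with predicate in $\Pi$ have no finite proof tree in $P_k$, so they are not in $M$.

\step{All other cases.} The argument of Step 1 turns the witness into a true instance of a clause $\eta\in\Gamma'$ with the same head. It does so by dropping literals and adding only negative literals and new atoms. Only bound (a) can apply to $\eta$. Then the new atoms are low, so neither the counter nor $w_A$ increases.

\step{Step 3: $M$ is a stable model of $P_{k+1}$.} Fix a witness in $P_{k+1}$ for each atom of $M$. Suppose that there is an infinite chain $A_0,A_1,\ldots$ in which $A_{n+1}$ is a positive body literal of the witness for $A_n$. By (A1), after dropping a prefix, all the $A_n$ have the same level. Their predicates then follow a path in the counter graph, with labels $\kappa_n$ such that $w(A_n)\ge\kappa_n+w(A_{n+1})$.

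After dropping another prefix, every edge of the path lies on a cycle, so by (A3) all the labels are integers. The graph is finite and every cycle has sum at least $1$, so $\kappa_0+\ldots+\kappa_n$ tends to infinity. But this sum is at most $w(A_0)$, a contradiction.

By K\"onig's lemma the witnesses give a finite $M$-proof tree for each atom of $M$. By Step 1 and (S2), $M=M(P_{k+1})$.\qed

\subsection{Appendix B}

In this appendix and the next, a phase has a constant level function and all costs equal to $1$, unless we say otherwise.

\begin{lemma}\label{lem:free}
Suppose that a step by \textup{R3--R10} changes only clauses for a predicate $r$ that occurs in no body, before or after the step. Then the step preserves local stratification and forms a phase.
\end{lemma}

\begin{proof}
No edge enters $r$ in the dependency graph or in the counter graph. Use (S1), and give the derived clauses the counter $-\infty$.\qed
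\end{proof}

A constrained goal $g$ with free variables $X$ is \emph{settled} at a point of a sequence if some predicate $r$ has no clauses in the current program, and has the single clause $r(X)\la g$ in a program available for $r$.

\begin{lemma}\label{lem:replay}
Let an admissible sequence end with $S\cup\Delta$, where no head predicate of $\Delta$ occurs in $S$. If $g$ has a refutation over $S$, then the sequence has an admissible extension, without \textup{R2}, that ends with $S\cup\Delta$ and settles $g$. The added steps are elementary if the refutation is.
\end{lemma}

\begin{proof}
Give fresh names to the predicates introduced in the refutation, and add $\Delta$ to each of its programs. By (S3), the side conditions of all steps still hold. In each phase, give the clauses of $\Delta$ cost $1$, and give their head predicates a common level above all the others in use. The only additional cycles consist of edges from $\Delta$, and these have label $1$.\qed
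\end{proof}

\begin{lemma}\label{lem:delete}
Let $d\wedge G_0$ be settled. A clause $H\la c\wedge G\wedge G_0\vartheta$ of the current program, where $\vartheta$ is a substitution and $c$ implies $d\vartheta$ in $\D$, can be deleted by an elementary phase.
\end{lemma}

\begin{proof}
Give the corresponding predicate $r$ level $0$, and all the others level $1$. Using the available definition of $r$, fold the clause into $H\la c\wedge G\wedge r(X\vartheta)$. The new atom is low, so the counter stays $1$. Since $c$ is kept, all the additional dependencies lead to atoms without clauses, and local stratification is preserved. Unfolding $r(X\vartheta)$ with the current program deletes the clause.\qed
\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:reduction}.} Let $g$ be unsatisfiable in $M(S)$. Introduce $r(X)\la g$, add the constraint \emph{false} by R9, and remove the clause by law (3). By Lemma~\ref{lem:free} this is a refutation. So every domain admits refutations.

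Now let $P$ and $Q$ be equivalent. We build a sequence from $P$ to $Q$ that is elementary, except possibly for the refutations in Step 1. We may assume that each predicate of interest $p$ occurs in both programs, because law (2) can add and remove $p(X)\la p(X)$ with counter $1$. Let $Q'$ be the copy of $Q$ in which every predicate $q$ is replaced by a fresh predicate $q'$.

\step{Step 1: Refutations.} Introduce $Q'$. For each $p$ of interest, and each clause $p(t)\la c\wedge G$ of $P$, the goals
\[
p'(X)\wedge\neg p(X)\qquad\text{and}\qquad c\wedge G\wedge\neg p'(t)
\]
are unsatisfiable in $M(P\cup Q')$. Introduce the definitions needed to refute them, and settle them all by Lemma~\ref{lem:replay}. They remain settled until R2 is applied. We perform Steps 2 and 3 for each $p$ of interest in turn.

\step{Step 2: Adding $p(X)\la p'(X)$.} Introduce $e(X)\la p'(X)$, with $e$ fresh. Split this clause on $p(X)$ by Lemma~\ref{lem:free}, and delete the clause with $\neg p(X)$ by Lemma~\ref{lem:delete}. This leaves $e(X)\la p'(X)\wedge p(X)$.

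Start a phase. By law (2), add $p(X)\la p'(X)\wedge p(X)$ with counter $2$. Fold it into $p(X)\la e(X)$, with counter $1$ by bound (c). Unfold $e(X)$ using the program in which $e$ was introduced. We get $p(X)\la p'(X)$, with counter $-\infty$. Its edge lies on no cycle, because primed predicates depend only on primed predicates. All other counters are positive, so (A3) holds.

For the same reason, the program before Step 2 has a local stratification that puts all primed atoms below all other atoms. Giving $e(a)$ the stratum of $p(a)$ makes it a local stratification of every program in this phase.

\step{Step 3: Removing the old clauses for $p$.} Split each clause $p(t)\la c\wedge G$ of $P$ on $p'(t)$, in a phase where primed predicates have level $0$ and the others have level $1$. The counters stay $1$, and the local stratification of Step 2 still applies. Delete the clauses with $\neg p'(t)$ by Lemma~\ref{lem:delete}. Each remaining one can be written as
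\[
p(X)\la X=t\wedge c\wedge p'(X)\wedge G.
\]
In a new phase, remove it by law (5), using $p(X)\la p'(X)$.

\step{Step 4: Removing the primes.} By R2, eliminate all predicates that are neither primed nor of interest. By R1, add $q(X)\la q'(X)$ for each predicate $q$ of $Q$ that is not of interest. The program now consists of $Q'$ and one clause $\delta_q\colon q(X)\la q'(X)$ for every predicate $q$ of $Q$.

Start a phase in which the $\delta_q$ have cost $0$. Unfold each $\delta_q$. This gives the clauses of $Q$ with primed bodies, with counter $1$ by bound (b). Remove the primes from these bodies by positive and negative folding with the $\delta_q$. The counters stay $1$, by bounds (c) and (a). The edges with label $0$ lead from unprimed to primed predicates and lie on no cycle. A local stratification of $Q$, used for both $q(a)$ and $q'(a)$, serves for the entire phase.

We have reached $Q\cup Q'$, and R2 removes $Q'$.\qed

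\subsection{Appendix C}

Here we prove Proposition~\ref{prop:elementary}. Let $\D$ be enumerated by $F$ and $a_0$. Fix a locally stratified program $S$ and finitely many goals that are unsatisfiable in $M(S)$. We restrict the constraints to a countable language that suffices for $S$, these goals, $F$, and $a_0$.

Choose a chain $S=S_0\subseteq S_1\subseteq\ldots$ of applications of R1 with the following property. For every $i$ and every locally stratified program $\Delta$ whose head predicates do not occur in $S_i$, some later step adds a copy of $\Delta$ in which the predicates not occurring in $S_i$ have fresh names. Such a chain exists by (S3), since up to renaming there are countably many pairs $(i,\Delta)$. We leave infinitely many predicates of each arity unused. Let $U$ be the union of the chain. Whenever we define new predicates below, we mean a copy of them in $U$.

Call a constrained goal \emph{refutable} if it has an elementary refutation over some $S_i$. By Lemma~\ref{lem:replay} it then has one over every later $S_j$. It suffices to show that the given goals are refutable.

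\subsubsection{First order reasoning.}

\begin{lemma}\label{lem:closure}
The refutable goals have the following properties.
\begin{enumerate}
\item If $d\wedge G_0$ is refutable, $c$ implies $d\vartheta$, and every literal of $G_0\vartheta$ occurs in $G$, then $c\wedge G$ is refutable.
\item Unsatisfiable constraints and goals $A=A'\wedge A\wedge\neg A'$ are refutable.
\item If $e$ is an atom or a constraint, and $g\wedge e$ and $g\wedge\neg e$ are refutable, then so is $g$.
\item If $g\wedge d\{x/y\}$ is refutable, where $y$ is a fresh variable, then so is $g\wedge\exists x\,d$.
\item Let $K_i\la c_i\wedge G_i$ be the clauses of $U$ for the predicate of $A$, with fresh variables. If all the goals $g\wedge A=K_i\wedge c_i\wedge G_i$ are refutable, then so is $g\wedge A$.
\item For each clause $H\la c\wedge G$ of $U$, the goal $c\wedge G\wedge\neg H$ is refutable.
\end{enumerate}
\end{lemma}

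\begin{proof}
Start from a large enough $S_j$ and settle the goals assumed refutable. Introduce a clause for a fresh predicate $r$ whose body is the goal to be refuted. We remove this clause using Lemmas~\ref{lem:free} and~\ref{lem:delete}.

For (1), duplicate literals by law (4) if necessary, and apply Lemma~\ref{lem:delete}. For (2), use laws (3) and (1). For (3), (4), and (5), first use law (6) or (3), law (3), and R3, respectively, and then apply Lemma~\ref{lem:delete}.

For (6), the clause is $r(X)\la c\wedge G\wedge\neg H$. Add $r(X)\la H\wedge\neg H$ by law (1), and unfold $H$. One of the resulting clauses is
\[
r(X)\la H=H'\wedge c'\wedge G'\wedge\neg H,
\]
where the primes indicate the renaming of $X$ to fresh variables $X'$. Adding the constraint $X'=X$ to it gives a clause with the same ground instances as the introduced one. So laws (3) and (5) remove the introduced clause. Now undo the unfolding by R5 and apply law (1).\qed
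\end{proof}

A \emph{weak model} is a structure for the constraint language and the predicates of $U$ such that:
\begin{description}
\item[(W1)] it satisfies the closed constraints that are true in $\D$;
\item[(W2)] an atom holds iff it is the head of an instance of a clause of $U$ whose constraint and body literals hold;
\item[(W3)] no refutable goal is satisfiable in it.
\end{description}
The domain $\D$ with the union of the models $M(S_i)$ is a weak model, which we call \emph{standard}. \emph{Definable} will mean first order definable with parameters.

Every first order formula is equivalent, in all weak models, to one fixed atom. Indeed, by (W2), constraints, negation, conjunction, and existential quantification can each be expressed by one non-recursive clause.

\begin{lemma}\label{lem:henkin}
A constrained goal that is unsatisfiable in all weak models is refutable.
\end{lemma}

\begin{proof}
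We use Henkin's construction. Let $g_0$ not be refutable. By Lemma~\ref{lem:closure}(1,3,4,5), we can add conjuncts to obtain non-refutable goals $g_0,g_1,\ldots$ whose conjuncts form a set $T$ with these properties:
\begin{itemize}
\item for every atom or constraint $e$, either $e$ or $\neg e$ is in $T$;
\item if a constraint $\exists x\,d$ is in $T$, then so is $d\{x/y\}$ for some variable $y$;
\item if an atom $A$ is in $T$, then so are $A=K$, $c$, and the literals of $G$, for some variant $K\la c\wedge G$ of a clause of $U$.
\end{itemize}
By Lemma~\ref{lem:closure}(1,2), any finitely many constraints in $T$ are jointly satisfiable in $\D$. Hence the terms, modulo the equalities in $T$, form a structure in which a constraint holds iff it is in $T$. This gives (W1). Let an atom hold iff it is in $T$. By Lemma~\ref{lem:closure}(1,2) this respects equality, and a negative literal holds iff it is in $T$.

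Every element is denoted by a term. So if a refutable goal were satisfiable, some $g_n$ would be refutable by Lemma~\ref{lem:closure}(1). This gives (W3). One direction of (W2) follows from (W3) and Lemma~\ref{lem:closure}(6), and the other from the last property of $T$. Finally, $g_0$ is satisfied.\qed
\end{proof}

\subsubsection{Induction on derivations.}

We write a clause as
\begin{equation}\label{eq:clause}
p(t)\la c\wedge p_1(t_1)\wedge\ldots\wedge p_m(t_m)\wedge G^-,
\end{equation}
where $G^-$ consists of its negative literals.

\begin{lemma}\label{lem:ind}
Let $\N$ be a weak model, and let $\varphi_p$ be a definable relation for each predicate $p$ of $S_i$. Suppose that, for each clause \textup{(\ref{eq:clause})} of $S_i$,
\[
\N\models\forall\bigl(c\wedge\varphi_{p_1}(t_1)\wedge\ldots\wedge\varphi_{p_m}(t_m)\wedge G^-\rightarrow\varphi_p(t)\bigr).
\]
Then $p$ is contained in $\varphi_p$ in $\N$, for each $p$.
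\end{lemma}

\begin{proof}
Replace the parameters by variables $Z$, and let $C(Z)$ be the conjunction of the displayed formulas. Define $q_p(X,Z)$, equivalent to $C(Z)\rightarrow\varphi_p(X,Z)$, by a single clause whose body is one negative literal. For each clause (\ref{eq:clause}) of $S_i$, the goal
\begin{equation}\label{eq:premise}
c\wedge q_{p_1}(t_1,Z)\wedge\ldots\wedge q_{p_m}(t_m,Z)\wedge G^-\wedge\neg q_p(t,Z)
\end{equation}
is unsatisfiable in all weak models. So it is refutable, by Lemma~\ref{lem:henkin}. Starting from a large enough $S_j$, settle all these goals and introduce
\[
\delta_p\colon\ r_p(X,Z)\la p(X)\wedge\neg q_p(X,Z)
\]
for every predicate $p$ of $S_i$.

Start a phase in which the $\delta_p$ have cost $0$, the $q_p$ have level $0$, and all other predicates have level $1$. Condition (A1) holds because the clauses for the $q_p$ have no positive body literals. Unfold each $\delta_p$ w.r.t.\ its high atom $p(X)$. Each clause (\ref{eq:clause}) yields, with counter $1$,
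\[
r_p(t,Z)\la c\wedge p_1(t_1)\wedge\ldots\wedge p_m(t_m)\wedge G^-\wedge\neg q_p(t,Z).
\]
Split this clause on $q_{p_1}(t_1,Z)$, split the positive branch on $q_{p_2}(t_2,Z)$, and so on. The new atoms are low, so we get $m+1$ clauses with counter $1$. For $l=1,\ldots,m$, the $l$-th clause contains $p_l(t_l)\wedge\neg q_{p_l}(t_l,Z)$, which we fold into $r_{p_l}(t_l,Z)$. By bound (c) the counter stays $1$.

The edges with label $0$ lead from the $r_p$ to predicates of $S_j$ and lie on no cycle, so (A3) holds. The $r_p$ never occur negated, so all programs are locally stratified by (S3).

The last of the $m+1$ clauses contains the goal (\ref{eq:premise}), and we delete it by Lemma~\ref{lem:delete}. Then R8 deletes all remaining clauses for the $r_p$. Thus $p(X)\wedge\neg q_p(X,Z)$ is refutable. Since $C$ holds in $\N$ for the given parameters, (W3) gives the conclusion.\qed
\end{proof}

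When we apply this lemma to one definition in $U$, we take $\varphi_p=p$ for all the earlier predicates.

\subsubsection{Well-founded induction.}

For a formula $\rho(X,Y,V)$, with $X$ and $Y$ of equal length, take an equivalent atom $A_\rho(X,Y,V)$ and define
\[
\rho^*(X,X,V)\la\qquad\qquad\rho^*(X,Z,V)\la A_\rho(X,Y,V)\wedge\rho^*(Y,Z,V).
\]
The \emph{linear formulas} form the least class that contains the constraints, is closed under $\wedge$, $\vee$, and $\exists$, and contains $\rho^*(X_0,Y_0,V)$ whenever it contains $\rho(X,Y,V)$. They correspond to positive transitive closure logic~\cite{Imm87}.

Let $W$ be a tuple of distinct variables that includes the free variables of $\rho$. A \emph{checker} for $\rho$ on $W$ is a definite program over new predicates, with exactly one atom in each body. It has two distinguished predicates of arity $|W|$, namely $\pin$, which occurs in no body, and $\pout$, which occurs in no head. We require the following.
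\begin{description}
\item[(K1)] If the dependency graph over $\D$ has a path from $\pin(a)$ to $\pout(b)$, then $a=b$ and $\rho(a)$ holds in the standard model.
\item[(K2)] If the clauses are satisfied by definable relations of a weak model, then in that model $\rho(a)$ and $\pout(a)$ imply $\pin(a)$.
\end{description}

\begin{lemma}\label{lem:checker}
Every linear formula has a checker on every such $W$.
\end{lemma}

\begin{proof}
We use induction on the formula. Subscripts refer to checkers, with disjoint predicates, for the immediate components. We add the following clauses.
\[
\begin{array}{ll}
c\colon&\pin(W)\la c\wedge\pout(W)\\[2pt]
\rho_1\wedge\rho_2\colon&\pin(W)\la\pin_1(W),\quad\pout_1(W)\la\pin_2(W),\\
&\pout_2(W)\la\pout(W)\\[2pt]
\rho_1\vee\rho_2\colon&\pin(W)\la\pin_l(W),\quad\pout_l(W)\la\pout(W)\quad(l=1,2)\\[2pt]
\exists y\,\rho_1\colon&\pin(W)\la\pin_1(W,y),\quad\pout_1(W,y)\la\pout(W)\\[2pt]
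\rho_1^*(X_0,Y_0,V)\colon\ \ &\pin(W)\la\ploop(W,X_0),\quad\ploop(W,Y_0)\la\pout(W),\\
&\ploop(W,X)\la\pin_1(W,X,Y),\\
&\pout_1(W,X,Y)\la\ploop(W,Y)
\end{array}
\]
A path can enter a component only at $\pin_l$ and leave it only at $\pout_l$. So (K1) follows from (K1) for the components. In the first four cases (K2) is immediate.

In the last case, fix a value $a$ of $W$, and let $v$ be the corresponding value of $V$. By (K2) for $\rho_1$, the formulas $\rho_1(x,y,v)$ and $\ploop(a,y)$ imply $\ploop(a,x)$. Apply Lemma~\ref{lem:ind} to $\rho_1^*$ and the relation $(V=v\wedge\ploop(a,Z))\rightarrow\ploop(a,X)$. We find that $\rho_1^*(x,z,v)$ and $\ploop(a,z)$ imply $\ploop(a,x)$, and (K2) follows.\qed
\end{proof}

\begin{lemma}\label{lem:wf}
Let $\rho(X,Y)$ be linear. Suppose that the standard model has no infinite sequence $b_0,b_1,\ldots$ with $\rho(b_n,b_{n+1})$ for all $n$. Let $I$ be a definable set in a weak model $\N$, such that for every $a\in I$ there is $b\in I$ with $\rho(a,b)$. Then $I$ is empty.
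\end{lemma}

\begin{proof}
We may assume that $I$ is defined without parameters, by taking the union over all parameter values for which it has the stated property. Let the atom $i(Y)$ define $I$. Let $\Delta$ consist of a checker for $\rho$ on $(X,Y)$ and the clauses
\[
\begin{array}{l}
z(X)\la\pin(X,Y)\\
\pout(X,Y)\la i(Y)\wedge z(Y)\\
\pout(X,Y)\la i(Y)\wedge\neg z(Y).
\end{array}
\]
A path in the dependency graph of $\Delta$ with infinitely many negative edges visits infinitely many atoms $z(b_0),z(b_1),\ldots$ in turn. By (K1), $\rho(b_n,b_{n+1})$ holds in the standard model for all $n$, which is excluded. So $\Delta$ is locally stratified by (S1), and $U$ contains a copy of it.

In $\N$, by the last two clauses, $\pout(a,b)$ holds whenever $b\in I$. By (K2) and the property of $I$, $z(a)$ holds for all $a\in I$. Hence the body of the last clause is unsatisfiable in $\N$. Every other clause of $\Delta$ has a positive body literal with a new predicate. So Lemma~\ref{lem:ind} applies, with the empty relation for each new predicate. It follows that $z$ is empty, and therefore so is $I$.\qed
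\end{proof}

Applying the lemma to $\rho(X)\wedge Y=X$ and to the set defined by $\rho$, we get:
\begin{description}
\item[$(\dagger)$] A linear formula $\rho(X)$ that is unsatisfiable in the standard model is unsatisfiable in every weak model.
\end{description}

\subsubsection{Arithmetic in weak models.}

Suppose that $D$ is infinite, so that the tuples $F^n(a_0)$ are pairwise distinct. By (W1), $F$ defines a function in every weak model. Let $O$ be the set defined by $F^*(a_0,u)$, and let $\pi(u)$ be the first component of $u$. We write $0$ for $a_0$ and $u+1$ for $F(u)$. Recall that $\mathsf{ACA}_0$ is second order arithmetic with arithmetical comprehension and induction for sets~\cite{Sim09}.

\begin{lemma}\label{lem:arith}
If $D$ is infinite, the following hold in every weak model $\N$.
\begin{enumerate}
\item The map $\pi$ sends $O$ onto the carrier of $\N$.
\item There are operations $+$ and $\times$ on $O$, with linear graphs, under which $O$ and its definable subsets form a model of $\mathsf{ACA}_0$.
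\item Given constraints $c_0,\ldots,c_J$ in $m$ variables, let $E$ be the set of codes of the tuples $(j,u_1,\ldots,u_m)$ such that $j\le J$ and $c_j(\pi(u_1),\ldots,\pi(u_m))$. Every $\Sigma^0_1$ formula with set parameter $E$ is equivalent on $O$ to a linear formula.
\end{enumerate}
The linear formulas in \textup{(2)} and \textup{(3)} do not depend on $\N$.
\end{lemma}

\begin{proof}
We first record some properties of $\rho^*$, omitting the parameters $V$. By (W2), $\rho^*$ is reflexive and contains $\rho$. It is transitive, by Lemma~\ref{lem:ind} applied to the relation $\forall W(\rho^*(Z,W)\rightarrow\rho^*(X,W))$. A definable set $T$ that is closed under $\rho$-successors is closed under $\rho^*$-successors, by the same lemma applied to $X\in T\rightarrow Z\in T$. Consequently,
\begin{equation}\label{eq:last}
\rho^*(X,Z)\ \leftrightarrow\ X=Z\vee\exists Y(\rho^*(X,Y)\wedge\rho(Y,Z)).
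\end{equation}
In particular, $O$ contains $0$, is closed under $F$, and satisfies induction for definable sets. By $(\dagger)$, $F$ is injective on $O$ and does not take the value $0$ there.

(1) Consider the linear relation that leads from $(x,u)$ to $(x,u+1)$ when $u\in O$ and $\pi(u)\ne x$. We require in addition that $u$ be reachable from $0$ by steps $y\mapsto y+1$ with $\pi(y)\neq x$, which is again a linear condition. By enumerability, this relation has no infinite chain in the standard model. If $x$ were outside $\pi(O)$ in $\N$, then by induction every $u\in O$ would satisfy the additional requirement. The set $\{x\}\times O$ would contradict Lemma~\ref{lem:wf}.

(2) For $u\in O$, let $u+v=w$ mean that $(v,w)$ is reachable from $(0,u)$ by the steps $(y,z)\mapsto(y+1,z+1)$. Let $u\times v=w$ mean that $(v,w)$ is reachable from $(0,0)$ by the steps $(y,z)\mapsto(y+1,z+u)$. By (\ref{eq:last}), the properties of $F$, and induction on $v$, these are total functions on $O$ that satisfy the usual recursion equations. Define $<$ from $+$. Then $O$ satisfies Peano's axioms, with induction for all definable sets, and the definable sets are closed under arithmetical comprehension.

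(3) Equalities and inequalities between arithmetical terms, and their negations, can be written with $\wedge$, $\vee$, and $\exists$ from constraints, $O$, and the graphs of $+$ and $\times$. With a bijective polynomial coding of tuples, the same holds for $n\in E$ and $n\notin E$, because the $\neg c_j$ are constraints too. It remains to treat bounded universal quantifiers. By (\ref{eq:last}) and induction on $v$, the formula $\forall u<v\ \varphi(u)$ holds iff $v$ is reachable from $0$ by those steps $u\mapsto u+1$ for which $\varphi(u)$ holds.\qed
\end{proof}

\subsubsection{Conclusion of the proof.}

We use Kleene's normal form theorem in the following version \cite[Lemma~V.1.4]{Sim09}. For every $\Sigma^1_1$ formula $\Psi(E)$ there is a $\Sigma^0_0$ formula $\theta$ such that $\mathsf{ACA}_0$ proves
\begin{equation}\label{eq:kleene}
\forall E\,\bigl(\Psi(E)\leftrightarrow\exists f\,\forall n\ \theta(E[n],f[n])\bigr).
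\end{equation}
Here $f$ ranges over functions on numbers, and $E[n]$ and $f[n]$ code the first $n$ values of the characteristic function of $E$ and of $f$.

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:elementary}.} Let $g$ be one of the given goals. By Lemma~\ref{lem:henkin}, it suffices to derive a contradiction from the assumption that $g$ is satisfiable in a weak model $\N$.

Suppose first that $D$ is finite. By (W1) we may identify the constraint part of $\N$ with $\D$. By (W2), $\N$ gives a model $M$ of $S$. The least model of the corresponding reduct is definable, being finite, and so it contains $M$ by Lemma~\ref{lem:ind}. Thus $M$ is stable, and $M=M(S)$ by (S2). This contradicts the choice of $g$.

Now let $D$ be infinite. For each clause (\ref{eq:clause}) of $S$ define
\[
\hat p(t,n')\la c\wedge n'=F(n)\wedge O(n)\wedge\hat p_1(t_1,n)\wedge\ldots\wedge\hat p_m(t_m,n)\wedge G^-.
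\]
With $n$ ranging over $O$, the structure $\N$ satisfies the following, for all predicates $p$ of $S$:
\begin{enumerate}
\item[(a)] $\hat p(X,0)$ is false;
\item[(b)] $\hat p(X,n+1)$ holds iff, for some clause (\ref{eq:clause}) and some values of its variables, $X=t\wedge c\wedge\hat p_1(t_1,n)\wedge\ldots\wedge\hat p_m(t_m,n)\wedge G^-$ holds;
\item[(c)] $p(X)$ holds iff $\exists n\,\hat p(X,n)$ holds;
\item[(d)] $g$ is satisfiable.
\end{enumerate}
Points (a) and (b) follow from (W2). For (c), induction on $n$ shows that $\hat p(X,n)$ implies both $p(X)$ and $\hat p(X,n+1)$. So the relations $\exists n\,\hat p(X,n)$ satisfy the hypothesis of Lemma~\ref{lem:ind}, which gives the other direction.

On the other hand, no relations $p$ and $\hat p$ over $\D$ satisfy (a)--(d) when $n$ ranges over the natural numbers. Indeed, (a)--(c) would say that the relations $p$ form the least model of their own reduct. They would form $M(S)$ by (S2), and (d) would fail.

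We translate (a)--(d) into arithmetic. Move all data terms into constraints, so that atoms have only variables as data arguments. Represent each element $x$ of the carrier by the numbers $u$ with $\pi(u)=x$. Let $E$ code, as in Lemma~\ref{lem:arith}(3), equality and the finitely many constraints that occur. Let $\Psi(E)$ say that there are relations $p$ and $\hat p$ on numbers that do not depend on the representatives of their data arguments and that satisfy (a)--(d). This is a $\Sigma^1_1$ formula. By Lemma~\ref{lem:arith}(1,2), it is true in the model of $\mathsf{ACA}_0$ given by $\N$. By the previous paragraph, it is false in the natural numbers with all their subsets, when $E$ is computed in $\D$.

Take $\theta$ as in (\ref{eq:kleene}). Let $\rho(s,s')$ say that $s$ and $s'$ code finite sequences, that $s'$ extends $s$ by one entry, and that $\theta(E[n],s'[n])$ holds for every $n$ up to the length of $s'$. This is a $\Sigma^0_1$ condition, so by Lemma~\ref{lem:arith}(3) we may take $\rho$ to be linear.

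An infinite $\rho$-chain in the standard model would give a function $f$ with $\forall n\,\theta(E[n],f[n])$. By (\ref{eq:kleene}), there is no such chain. In $\N$, however, (\ref{eq:kleene}) gives a definable function $f$ with this property. The set $\{f[n]\mid n\in O\}$ is definable and nonempty, and each of its elements has a $\rho$-successor in it. This contradicts Lemma~\ref{lem:wf}.\qed

\end{document}
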